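# A Short Proof of the Guarantee for Learning Logical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan and Kaiser proposed a method that learns logical queries from a specification by testing them on larger and larger structures. Their main theorem states that the method eventually returns only correct queries, provided that a solution exists in one of six complexity classes.

We give a short proof in which one finite set of queries yields both termination and convergence. It needs no translation of formulas and no separate termination theorem. Computability of the method follows from one further induction.

The proof gives the theorem in full for uniform $\mathrm{AC}^0$, NL, P and NP. For the two classes over the reals we show that the printed statement is false. The same proof covers them once the real constants are enumerated rather than left to a solver.

## 1. Introduction

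A program that has passed every test up to some size may still be wrong. A synthesis method that only runs bounded tests therefore faces a basic question: if the bound keeps growing, must its answers eventually become correct?

Jordan and Kaiser (2016) study this question for programs given as logical queries. Their method goes through a list of templates, called *outlines*. For each outline, a learner proposes instances and a teacher refutes them with counter-examples of bounded size. Their main result (their Theorem 2) assumes that the outlines cover a logic and that the task has a solution in the matching complexity class. It concludes that the method returns a query at every size bound, and that this query is a solution once the bound is large enough.

Their route to this result has four lemmas, which substitute queries into formulas, normalize formulas at a fixed size, and construct the learner and the teacher. A termination theorem follows, proved by counting structures up to their real values. A last argument then gives convergence.

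We observe that convergence needs a finiteness condition on the hypotheses, and that this condition already gives termination. The proof (Theorem 1) is then a few lines long and never looks inside a formula or a specification. Its only outside input is the classical correspondence between logics and complexity classes, which the original proof cites for the same purpose. To show that the method is computable, we replace the four lemmas by one. We do not recover the polynomial-size solver encodings of Jordan and Kaiser, which matter in practice but are not part of their main theorem.

The printed theorem cannot be proved word for word, so we list how our statement relates to it.

1. Teachers test all sizes *up to* the bound. Jordan and Kaiser use this reading in their Section 3.4, although their Definition 4 fixes one exact size. With exact sizes the theorem is false (Example 2).
2. For uniform $\mathrm{AC}^0$, NL, P and NP, we prove the theorem for the original method and every covering list of outlines.
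3. For $\mathrm P_{\mathbb R}$ and $\mathrm{NP}_{\mathbb R}$, the first conclusion holds as printed (Theorem 2), but the second is false (Example 3). We prove the second for every covering list after its real placeholders are filled in by enumeration. Here we assume that the logic has names for the machine constants of the solution (Section 4.3).

Section 2 fixes notation and states the results we cite. Section 3 contains the proof, and Section 4 explains the differences just listed.

### 1.1 Related Work

The idea behind the convergence argument is Gold's (1967) identification by enumeration: only finitely many wrong hypotheses precede a correct one, and each is eventually refuted. Jordan and Kaiser also finish by taking a maximum of counter-example sizes. Our last step is theirs, applied to instances instead of outlines. Papazov and Flammarion (2025) use enumeration to learn complexity classes from input-output observations.

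Convergence of counter-example guided synthesis is studied by Jha and Seshia (2015) and by Löding, Madhusudan and Neider (2016), whose work is the closest to ours. The latter note that a consistent learner terminates on a finite hypothesis space because it never repeats itself. They also describe bounding numerical coefficients to force convergence. We borrow both ideas. Their convergence theorems assume a teacher that rejects every wrong hypothesis, and in our setting such a teacher is in general not computable (Trakhtenbrot, 1950).

Our contribution is thus the shorter route and the corrected statement. We know of no earlier correction.

## 2. Background in Logic and Complexity

A signature $\tau$ consists of finitely many relation, constant and function symbols. A $\tau$-structure $A$ of size $s\ge1$ has the ordered universe $\{0,\dots,s-1\}$, and its functions map tuples of elements to real numbers. An *$\mathbb R$-modification* of $A$ is a structure that differs from $A$ at most in these real values. A signature is *relational* if it has no function symbols.

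On relational signatures we use first-order logic FO, with order and the BIT predicate. We also use its extensions FO(TC) and FO(LFP) by transitive closure and least fixed points, and existential second-order logic $\exists\mathrm{SO}$.

The logics over the reals also have *number terms*. These are built from algebraic real constants and function symbols using $+,-,\cdot,/$, the sign function, sums $\sum_x t$ over elements, and truth values $\chi(\varphi)$. The logic $\mathrm{SO}_{\mathbb R}$ has quantifiers over relations and real-valued functions, and terms $\sup_F t$ where $F$ is a function variable. Its existential fragment $\exists\mathrm{SO}_{\mathbb R}$ has no suprema. We give division by zero and unbounded suprema the value $0$.

Functional fixed-point logic FFP adds maxima over elements and fixed-point terms to first-order logic with number terms. A fixed-point term starts with a nowhere defined function $Z$. In each round, every undefined entry $Z(\bar u)$ receives the value of a given term $t(Z,\bar u)$, if that value is defined. See Grädel and Meer (1996) for details.

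### 2.1 Queries

A *query* $h$ of dimension $k$ in a logic $\mathcal L$ is a tuple of formulas and terms over $\tau$ that describes a $\sigma$-structure $h(A)$ inside each $\tau$-structure $A$. One formula selects a set of $k$-tuples, ordered lexicographically, as the universe. Further formulas define the relations. Each constant is the least tuple satisfying its formula, and number terms define the functions. If this does not describe a structure, then $h(A)$ is undefined.

### 2.2 Logics and Complexity Classes

Throughout, $(\mathcal L,\mathcal K)$ is a column of the following table. We call the first four columns the *relational cases*.

| $\mathcal L$ | FO | FO(TC) | FO(LFP) | $\exists\mathrm{SO}$ | FFP | $\exists\mathrm{SO}_{\mathbb R}$ |
|---|---|---|---|---|---|---|
| $\mathcal K$ | uniform $\mathrm{AC}^0$ | NL | P | NP | $\mathrm P_{\mathbb R}$ | $\mathrm{NP}_{\mathbb R}$ |

The last two classes refer to the machines of Blum, Shub and Smale (1989), which may contain finitely many real *machine constants*.

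**Fact 1.** *A property of ordered structures is in $\mathcal K$ if and only if it is definable in $\mathcal L$. A real-valued function is computable in polynomial time over the reals if and only if it is given by an FFP term. In the real cases, machine and formula use the same constants, apart from rationals.*

The relational cases are due, in order, to Barrington, Immerman and Straubing (1990), Immerman (1987), Immerman (1986) and Vardi (1982), and Fagin (1974). The real cases are due to Grädel and Meer (1996). On keeping track of constants, see also Hannula et al. (2020) and Meer and Wurm (2025).

Jordan and Kaiser leave implicit what it means for a map $f$ between structures to be in $\mathcal K$. We use the usual entry-by-entry definition (cf. Immerman, 1999). For some fixed $k$, the structure $f(A)$ is presented on a set of $k$-tuples from $A$. The following questions about $A$ and given tuples must be in $\mathcal K$: membership in the universe, membership in each relation, and equality with each constant.

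For $\mathrm P_{\mathbb R}$, any real output values must be computable in polynomial time. Since $\mathrm{NP}_{\mathbb R}$ is a class of decision problems, real outputs need a convention there. We take them to be given by number terms of the logic, as the original proof tacitly does.

Applying Fact 1 to each component shows that **every map in $\mathcal K$ is given by an $\mathcal L$-query**, written with the machine constants of the map.

### 2.3 Outlines

An *outline* $q$ is a query in which subformulas may carry Boolean *guards* and number terms may contain real *placeholders*. An *instance* of $q$ gives each guard a truth value and each placeholder an algebraic value. A subformula whose guard is false is replaced by false.

**Definition 1.** A sequence $Q=(q_1,q_2,\dots)$ of outlines *covers* $\mathcal L$ if every $\mathcal L$-query is an instance of some $q_i$.

An outline without placeholders has finitely many instances, and we can always pass to such outlines. Fix an effective enumeration $a_1,a_2,\dots$ of the algebraic reals.

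**Definition 2.** The sequence $Q^*$ is produced in rounds $r=1,2,\dots$. For each $i\le r$, round $r$ lists the outlines obtained by filling all placeholders of $q_i$ with numbers among $a_1,\dots,a_r$, omitting those already listed for $q_i$. Guards are left open.

The sequences $Q$ and $Q^*$ have the same instances, so they cover the same logics. If $Q$ has no placeholders, then $Q^*=Q$. This always holds in the relational cases, which have no number terms.

## 3. Learning Logical Queries

A *target class* $\mathcal C$ is a set of pairs $(A,B)$, where $B$ is an acceptable output on input $A$. A query or map $h$ *fails* on $A$ if $A\in\mathrm{dom}(\mathcal C)$ and $h(A)$ is undefined or not acceptable. A *solution* fails nowhere. We write

$$d(h)=\text{the least size of a structure on which } h \text{ fails},$$

with $d(h)=\infty$ if $h$ is a solution.

A *specification* of $\mathcal C$ is a finite set $P$ of pairs $(\Phi,\Psi)$ of $\mathrm{SO}_{\mathbb R}$-sentences with two properties. First, $\mathrm{dom}(\mathcal C)$ consists of the structures that satisfy some $\Phi$. Second, $B$ is acceptable on such an $A$ exactly when $B\models\Psi$ for every pair with $A\models\Phi$. We write $S_n$ for the task restricted to inputs of size at most $n$.

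**Example 1.** As a running example, let the output have one unary relation $T$, and let $P_0=\{(\top,\forall x\,T(x))\}$. For a sentence $\theta$, let $[\theta]$ be the query that keeps the universe and defines $T(x)$ by $\theta$. It fails exactly on the structures where $\theta$ is false. So $[\top]$ is a solution, and it lies in all six classes.

**Definition 3.** A *teacher* for $S_n$ accepts a query $h$ if $d(h)>n$. Otherwise it returns a *counter-example*, a structure of size at most $n$ on which $h$ fails.

**Definition 4.** A query is *consistent* with $A$ if it fails on no $\mathbb R$-modification of $A$. Given a list of counter-examples, a *learner* for $q$ returns an instance of $q$ consistent with all of them, or $\bot$ if there is none.

The teacher constructed by Jordan and Kaiser returns $A$ together with $P$, and their consistency with that answer is exactly the condition above.

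In the *dialogue* for $q$, the learner starts from the empty list, and each rejected proposal adds its counter-example to the list. The dialogue ends with an accepted query or with $\bot$. The method runs the dialogues for $q_1,q_2,\dots$ in turn. We write $L(S_n,Q)$ for the first accepted query, and $L(S_n,Q)\neq\bot$ means that the method reaches one.

### 3.1 Computing Teachers and Learners

We first show that every step of the method can be carried out by an algorithm. The proof of Theorem 1 does not depend on this subsection.

Call a set of real vectors *definable* if it is first-order definable without parameters in $(\mathbb R,+,\cdot,<)$. A map is definable if its graph is.

**Fact 2** (Tarski, 1951). *The first-order theory of $(\mathbb R,+,\cdot,<)$ is decidable, and every nonempty definable set contains a point with algebraic coordinates.*

Such a point can therefore be found by trying all algebraic points in turn.

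We code a structure of size $s$ by the vector $\bar x$ of its table entries, using $0/1$ tables for relations and constants. For an outline $q$, let $\bar v$ list the values of its guards ($0$ or $1$) and of its placeholders (here arbitrary reals). Let $q(\bar v)$ be the resulting query.

**Lemma 1.** *Given $P$, $q$ and $s$, one can compute a definition of the set of pairs $(\bar v,\bar x)$ such that $\bar x$ codes a structure of size $s$ on which $q(\bar v)$ fails.*

*Proof.* Fix a universe of size $s$ and values for the free element variables. We claim that the value of each term, and the truth value of each formula, is a definable function of $\bar v$ and the tables of its free symbols. We use induction and the fact that definable maps compose.

- Atoms, algebraic constants, guards, connectives, arithmetic, signs and $\chi$ are definable operations.
- A quantifier, sum or maximum over elements combines $s$ definable functions.
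- A second-order quantifier or supremum ranges over the finitely many entries of one table, so it is expressed by real quantifiers.
- A closure or fixed point of arity $r$ is reached within $s^r$ rounds, and each round is a definable map on tables. For FFP, each value carries a flag that says whether it is defined.

This proves the claim. Apply it to the components of $q$. For each set $U$ of $k$-tuples, the condition that the output exists and has universe $U$ is definable. Under this condition, so is the code of the output. Composing with the claim for $\Psi$ over $U$, and taking the disjunction over all $U$, defines the condition that the output is a model of $\Psi$.

Failure means that, for some $(\Phi,\Psi)\in P$, the input satisfies $\Phi$ and this condition is false. Every step above is effective. ∎

Fact 2 now supplies both algorithms. The teacher has $\bar v$ fixed and looks for an $\bar x$ in this set, for each $s\le n$. The learner looks for a $\bar v$ such that $(\bar v,\bar x)$ is outside the set whenever $\bar x$ has the size, relations and constants of a listed counter-example.

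### 3.2 Termination and Convergence

We come to the main theorem. Recall that $Q^*=Q$ in the relational cases, and more generally whenever $Q$ has no placeholders.

**Theorem 1.** *Let $Q$ cover $\mathcal L$. Let $\mathcal C$ have a solution in $\mathcal K$ whose machine constants, if any, are algebraic. Then, for any choice of teachers and learners:*

1. *$L(S_n,Q^*)\neq\bot$ for every $n$.*
2. *There is an $n_0$ such that $L(S_n,Q^*)$ is a solution for every $n\ge n_0$.*

*Proof.* By Fact 1, some $\mathcal L$-query $h$ is a solution. It is an instance of the $m$-th outline of $Q^*$ for some $m$. Let $H$ be the set of all instances of the first $m$ outlines of $Q^*$. This set is finite and does not depend on $n$.

Fix $n$. A rejected query is inconsistent with its counter-example, so it is not proposed again in the same dialogue. As $H$ is finite, each of the first $m$ dialogues ends. The $m$-th cannot end with $\bot$, because $h$ is consistent with every structure. So the method returns an accepted query $g_n\in H$, and acceptance means $d(g_n)>n$.

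Let $n_0$ bound the finite values that $d$ takes on $H$. For $n\ge n_0$ we have $d(g_n)>n_0$, and hence $d(g_n)=\infty$. ∎

The proof uses only two properties of consistency: solutions are always consistent, and a query is inconsistent with a structure on which it fails. The theorem therefore also holds for target classes without a specification, and for learners that ignore $\mathbb R$-modifications and respect only the counter-examples themselves. Jordan and Kaiser introduced $\mathbb R$-modifications to obtain termination, but Theorem 1 does not need them.

## 4. Limits of the Guarantee

We now examine the differences between Theorem 1 and the printed statement. Both counter-examples use $P_0$ from Example 1. They also use the fact that a covering sequence remains covering when any outline is put in front of it.

### 4.1 Testing One Size

**Example 2.** Let $q_1=[\exists x\exists y\exists z\,(x<y\wedge y<z)]$. A teacher that tests only size exactly $n$ accepts this query for every $n\ge3$, so the method returns it for all these $n$. But the query fails at size $2$. With exact sizes, the second conclusion is therefore false for all six logics.

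### 4.2 Real Placeholders

**Example 3.** Let $\mathcal L$ be FFP or $\exists\mathrm{SO}_{\mathbb R}$, and let $Q$ be a covering sequence that begins with

$$q_1=\Big[\ \sum_y 1<w\ \Big],$$

where $w$ is a placeholder. The instance with $w=a$ fails exactly on the structures of size at least $a$, so no instance is a solution.

Fix $n$. The instance $w=n+1$ is consistent with every structure of size at most $n$, so the learner never returns $\bot$. Each counter-example is larger than the previous one, so the dialogue ends. Thus $L(S_n,Q)$ is an instance of $q_1$. It is wrong for every $n$, whichever teachers and learners are used.

This refutes the two real cases of the printed theorem. The original proof assigns one counter-example size to each incorrect outline, but the instances of $q_1$ need counter-examples of unbounded size.

The first conclusion does hold without passing to $Q^*$, and without any condition on constants.

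**Theorem 2.** *Let $Q$ cover $\mathcal L$. Let $\mathcal C$ have a specification and a solution in $\mathcal K$, with arbitrary real machine constants. Then $L(S_n,Q)\neq\bot$ for every $n$.*

*Proof.* By Fact 1 there is a solution $q(\bar c)$, where $q$ is an $\mathcal L$-outline and $\bar c$ is a real vector. By Lemma 1, the set of $\bar v$ with $d(q(\bar v))>n$ is definable. It contains $\bar c$, so by Fact 2 it contains an algebraic point. This point gives an $\mathcal L$-query consistent with all structures of size at most $n$. That query is an instance of some $q_m$, whose dialogue therefore cannot end with $\bot$.

It remains to see that every dialogue ends, and here we use the argument of Jordan and Kaiser. Each counter-example refutes a query consistent with the earlier ones, so it is not an $\mathbb R$-modification of any of them. Up to $\mathbb R$-modification, there are only finitely many structures of size at most $n$. ∎

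### 4.3 Machine Constants

The logics of Jordan and Kaiser name only algebraic numbers, whereas Fact 1 needs names for the machine constants. The proof of Theorem 1 works for any countable list of constants. It therefore applies to an arbitrary solution in $\mathrm P_{\mathbb R}$ or $\mathrm{NP}_{\mathbb R}$ once the constants of that solution are added to the logic and to the list $a_1,a_2,\dots$.

One enlarged list even serves all tasks. There are countably many specifications with algebraic constants, and for each we add the constants of one solution in $\mathcal K$, if there is one. We make no claim of computability for this list.

We do not prove convergence for arbitrary machine constants while keeping the logic algebraic. Such a result, for any learning method, would have the following consequence. Let $X$ be a set of positive integers whose unary encoding is in NP. By Fact 1, some second-order sentence $\Phi$ holds exactly on the structures with size in $X$. The specification

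$$\{(\Phi,\ \forall x\,T(x)),\ (\neg\Phi,\ \neg\forall x\,T(x))\}$$

has a solution in $\mathrm P_{\mathbb R}$, which reads the digits of the constant $\sum_{n\in X}4^{-n}$. An FFP solution with algebraic constants would decide $X$ in polynomial time on a real machine with only algebraic constants. We do not know whether this is possible for every such $X$.

## 5. Conclusions and Future Work

Once descriptive complexity has supplied a correct query, the learning guarantee rests on one fact: only finitely many hypotheses can be returned in its place. This gives termination and convergence together. It holds automatically in the relational cases and can fail with real placeholders.

Filling in placeholders restores the guarantee, but gives up the solver's ability to find real constants directly. It would be useful to know natural conditions on outlines under which this ability can be kept. The question about machine constants in Section 4.3 also remains unresolved here.
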